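# Reinforced urn priors are weakly consistent at every density in their support

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent reinforced urn process, with a density attached to each state, defines a prior on mixtures. Its posterior is shown to be weakly consistent at every density in the $L^1$ support of the prior, whatever the graph, the urn compositions and the kernels. No Kullback–Leibler condition is needed. Two sharper results are obtained for extended Bernstein priors with full support and a stopping ball in the first urn. The predictive density converges in $L^1$ under all such priors if and only if the true density is positive almost everywhere. If the urns are balanced up to a summable error and the stopping balls have finite total mass, the posterior is $L^1$ consistent at every density. The Bernstein–Dirichlet prior, with a polynomial tail on the degree, does not have this property.

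**Keywords** Bayesian nonparametrics · Bernstein polynomials · Posterior consistency · Predictive density · Reinforced urn processes

## 1 Introduction

An extended Bernstein density is a mixture of beta densities

$$f_W(z)=\sum_{1\le i\le k}W_{i,k}\,\beta(z,i,k-i+1),\qquad z\in[0,1], \tag{1}$$

in which the degree $k$ varies from one component to another. Trippa et al. (2011) obtain the random weights from a reinforced urn process (RUP). A walker moves among Pólya urns placed at the pairs $(i,k)$, and $W$ records the limiting frequencies of the places where it stops. They motivate the varying degree by a defect of the Bernstein–Dirichlet prior of Petrone (1999), which has a single random degree. A sharp peak in the data drives that degree up, and the estimate then develops spikes at isolated observations elsewhere. In their numerical example the extended prior is free of this defect.

Behind the example lies a general question: can a small and irregular part of a distribution spoil inference on the rest of it? For general priors it can. Freedman (1963) showed that a posterior may be inconsistent at a point in the support of the prior, and Freedman and Diaconis (1983) found the same for mixtures of Dirichlet priors.

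There are two classical ways to exclude this. The first is to use a tail-free prior, built from independent splits along a tree (Freedman 1963; Fabius 1964). That argument does not cover a general RUP, whose paths merge and whose output is observed through a kernel.

The second is to assume, with Schwartz (1965), that the true density is in the Kullback–Leibler support of the prior. This assumption underlies the results of Barron et al. (1999), Ghosal et al. (1999) and Walker (2004), and those of Petrone and Wasserman (2002) and Rousseau (2010) on beta mixtures. Bariletto and Walker (2026) remove the usual entropy restrictions for Gaussian location mixtures, but keep it. Kleijn and Zhao (2019) replace Kullback–Leibler neighborhoods by metric balls, at the price of uniform moment bounds on likelihood ratios. Schwartz's assumption can fail because of a part of the distribution with arbitrarily small mass, so it leaves our question open. It fails, for instance, for Cauchy data under the priors used by Trippa et al. (2011) with a normal initial guess.

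We show that reinforced urn priors need neither assumption. The results are the following.

(i) For every recurrent RUP and every family of kernels, the posterior is weakly consistent at a density if and only if that density is in the $L^1$ support of the prior. The graph may have merging paths and cycles, and the urn compositions are arbitrary.

(ii) At such a density the predictive density converges in $L^1$, provided that the first urn can stop the walk and its kernel is dominated by the true distribution. No entropy condition or averaging over sample sizes is involved. The classical entropy-free result (Barron 1987) concerns Cesàro averages and requires Kullback–Leibler support.

(iii) For the mixtures (1), the domination condition says that the true density is positive almost everywhere, and it is necessary. For each other density, some choice of urns with full support makes the predictive density inconsistent.

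(iv) For the mixtures (1), approximate balance of the urns and a finite mass of stopping balls give $L^1$ consistency of the posterior on the whole support.

The positive results come from one inequality for the marginal likelihood, which holds for all data. It rests on the fact that a fixed finite mixture can be added to $f_W$ by changing finitely many urns.

Section 2 describes the priors. Section 3 states the inequality and the results for a general RUP. Section 4 treats the extended Bernstein prior, and Sect. 5 compares it with the Bernstein–Dirichlet prior. Section 6 lists some remaining questions. All proofs are in the Appendix.

## 2 Reinforced urn mixtures

We describe a RUP (Muliere et al. 2000) by a directed graph. Let $S$ be the countable set of states that the process can reach from its initial state $x_0$. There is an edge $e=(v,v')$ when the urn at $v$ initially holds an amount $a_e>0$ of the color that leads to $v'$. The number of colors is finite. At each step the process leaves its current state along an edge chosen with probability proportional to its weight, and that weight then increases by one.

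Throughout, the RUP is *recurrent*: it returns to $x_0$ infinitely often, almost surely. Its trajectory splits into blocks $B_1,B_2,\ldots$, each of which starts at $x_0$ and ends just before the next return. We write $Y_n$ for the last state of $B_n$. The possible last states form the set
$$S_+=\{s:(s,x_0)\text{ is an edge}\}.$$

Muliere et al. (2000) prove that a recurrent RUP is a mixture of Markov chains. The random transition matrix $\omega=(\omega_e)$ has independent rows, and the row at $v$ is Dirichlet with parameters $a_e$, where $e$ runs over the edges leaving $v$. See Sabot and Tournier (2017) for a survey of such random environments. Let $\Pi$ be the law of $\omega$, and let $W_s=W_s(\omega)$ be the probability that $Y_1=s$ given $\omega$. Given $\omega$, the $Y_n$ are independent with law $W$.

**Definition 1** For $s\in S_+$, let $\kappa_s$ be a probability density on a $\sigma$-finite measure space $(\mathcal Z,\lambda)$. For a probability vector $w$ on $S_+$, put $f_w=\sum_s w_s\kappa_s$. The random density $f_W$ is called a *reinforced urn mixture*.

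We call $f_w$ a *finite mixture* when $w$ has finite support, and denote by $\mathcal M$ the $L^1$ closure of the finite mixtures. The set $\mathcal M$ is the $L^1$ support of the law of $f_W$; this is checked at the end of the proof of Theorem 1.

The marginal likelihood and the predictive density are

$$Q(z_1,\ldots,z_n)=\int\prod_{l=1}^n f_W(z_l)\,d\Pi,\qquad \hat f_n(z)=\frac{Q(Z_1,\ldots,Z_n,z)}{Q(Z_1,\ldots,Z_n)}. \tag{2}$$

The observations $Z_1,Z_2,\ldots$ are independent with law $P_0$ and density $p_0$. We write $E_0$ for expectation over them and $P_n$ for the empirical measure of the first $n$. The posterior $\Pi(\cdot\mid z_1,\ldots,z_n)$ is given by Bayes' formula whenever $0<Q(z_1,\ldots,z_n)<\infty$. This holds $P_0^n$-almost surely if $p_0\in\mathcal M$, since almost surely $W_s>0$ for all $s\in S_+$.

For $J\subset\{1,\ldots,n\}$ we write $z_J=(z_l)_{l\in J}$. For a density $g$, we write $g(z_J)=\prod_{l\in J}g(z_l)$.

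## 3 Consistency of reinforced urn mixtures

The first result says that mixing the random density with a fixed finite mixture increases the marginal likelihood by at most a polynomial factor.

**Theorem 1** *Consider a recurrent RUP and a finite mixture $g$. There is a constant $C$ such that, for all $n\ge2$, $\eta\in[0,1]$ and $z_1,\ldots,z_n$,*

$$\int\prod_{l=1}^n\{(1-\eta)f_W(z_l)+\eta g(z_l)\}\,d\Pi\ \le\ n^C\,Q(z_1,\ldots,z_n). \tag{3}$$

Expanding the product gives the equivalent form

$$Q(z_1,\ldots,z_n)\ \ge\ n^{-C}\sum_{J}\eta^{|J|}(1-\eta)^{n-|J|}\,g(z_J)\,Q(z_{J^c}). \tag{4}$$

Thus the prior can explain any subset of the data by $g$ and still explain the remaining observations as well as it would on their own. The factor $Q(z_{J^c})$ may be extremely small, which is the source of trouble when Kullback–Leibler divergences are infinite. We never have to estimate it, because it is the normalizing constant of the posterior given $z_{J^c}$. This leads to the following bound.

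**Proposition 1** *Let $p_0\in\mathcal M$ and $0<\delta<1/2$, and let $g$ be a finite mixture with $\|p_0-g\|_1\le2\delta$. Let $A$ be a measurable set of pairs $(\omega,(z_1,\ldots,z_n))$, with $n\ge 2$. Suppose that*
$$\iint 1_A\,f_W(z_J)\,d\lambda^J(z_J)\,d\Pi(\omega\mid z_{J^c})\le b$$
*whenever $|J^c|\le2\delta n$ and $0<Q(z_{J^c})<\infty$. Then, with $C$ as in Theorem 1,*

$$E_0\,\Pi(A\mid Z_1,\ldots,Z_n)\le e^{-2n\delta^2}+n^Ce^{2n\sqrt\delta}\,b. \tag{5}$$

In the hypothesis, most of the observations are drawn from $f_W$ itself. Ordinary concentration inequalities therefore give a value for $b$.

**Theorem 2** *Consider any recurrent RUP and any kernels. If $p_0\in\mathcal M$, then for every measurable $\psi:\mathcal Z\to[0,1]$ and every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*

$$E_0\,\Pi\Big(\Big|\int\psi\,(f_W-p_0)\,d\lambda\Big|>\varepsilon\ \Big|\ Z_1,\ldots,Z_n\Big)\le e^{-cn}. \tag{6}$$

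*In particular, this posterior probability tends to zero almost surely. If $p_0\notin\mathcal M$, there are $\psi$ and $\varepsilon$ for which the event in (6) has prior probability one.*

By *weak consistency* we mean this almost sure convergence for all measurable $\psi$ with values in $[0,1]$. It implies the usual notion, which uses continuous $\psi$ only.

The simplest case is that of directly observed $Y_n$, where $\kappa_s$ is the point mass at $s$. Then $\mathcal M$ contains every probability vector $p_0$ on $S_+$. Applying (6) to finitely many indicators shows that
$$\Pi\Big(\sum_s|W_s-p_0(s)|>\varepsilon\ \Big|\ Y_1,\ldots,Y_n\Big)\to0\quad\text{almost surely.}$$
So Freedman's conclusion for tail-free priors holds for the last states of every recurrent RUP, although the paths leading to them are not observed.

If a block can never visit a state twice, the rows need not even be Dirichlet.

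**Proposition 2** *Suppose that every directed cycle of the graph passes through $x_0$. Replace $\Pi$ by any law under which the rows of $\omega$ are independent and have full support in their simplices, and under which, almost surely, all $\omega_e$ are positive and the chain is recurrent. Then Theorem 2 remains true.*

This covers, for example, the multiscale Bernstein prior of Canale and Dunson (2016) with fixed hyperparameters.

We turn to the predictive density, which is the estimate that is computed in practice.

**Theorem 3** *Consider any recurrent RUP and any kernels, and let $p_0\in\mathcal M$.*

(a) *We have $n^{-1}\sum_{t=1}^{n}E_0\|\hat f_t-p_0\|_1\to0$.*

(b) *If $x_0\in S_+$ and $\kappa_{x_0}=0$ almost everywhere on $\{p_0=0\}$, then $E_0\|\hat f_n-p_0\|_1\to0$.*

Part (a) allows exceptional sample sizes at which the estimate is poor. Part (b) excludes them by using the symmetry of $Q$ and the beta law of the stopping probability at the first urn.

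## 4 Extended Bernstein prior

Now let the states be the pairs $(i,k)$ with $1\le i\le k$, and let $x_0=(1,1)$. From $(i,k)$, the colors $c_1,c_2,c_3$ lead respectively to $(i,k+1)$, $(i+1,k+1)$ and $x_0$. We call $c_3$ the stopping color. The kernel at $(i,k)$ is $\beta(\cdot,i,k-i+1)$.

Trippa et al. (2011) apply this prior to real data after transforming them by an initial guess $F_0$. Suppose that $F_0$ has a positive density on an interval containing the data. The transformation then preserves absolute continuity and $L^1$ distances, so the results below hold on the original scale as well.

Call an urn composition *regular* if the RUP is recurrent, the first urn contains the stopping color, and $\mathcal M$ is the set of all densities on $[0,1]$. Bernstein densities are $L^1$ dense in that set (Lorentz 1953). Hence a recurrent RUP is regular whenever every state is a possible last state, which is the assumption in Proposition 1 of Trippa et al. (2011).

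By Theorem 2, a regular composition gives weak consistency at every density on $[0,1]$. For the predictive density we have an exact criterion.

**Theorem 4** *For a density $p_0$ on $[0,1]$, the following are equivalent.*

(a) *$p_0>0$ almost everywhere.*

(b) *$E_0\|\hat f_n-p_0\|_1\to0$ for every regular urn composition.*

Consistency of the posterior in $L^1$ implies convergence of the predictive density. By Theorem 4, it can therefore hold at all densities only under some condition on the urns. A natural one is suggested by Theorem 2 of Trippa et al. (2011), which states that $W$ is a Dirichlet process when the total weight $a^{\rm in}(v)$ entering each state equals the total weight $a^{\rm out}(v)$ leaving it. We need only a one-sided and approximate form of this balance.

**Theorem 5** *Suppose that the RUP of this section is recurrent and that*

$$\Delta=\sum_{s\in S_+}a_{(s,x_0)}+\sum_{v\ne x_0}\big(a^{\rm in}(v)-a^{\rm out}(v)\big)_+<\infty. \tag{7}$$

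*Then, for every $p_0\in\mathcal M$ and $\varepsilon>0$,*
$$\Pi(\|f_W-p_0\|_1>\varepsilon\mid Z_1,\ldots,Z_n)\to0\quad\text{almost surely.}$$

Condition (7) holds for the Dirichlet parametrization in Proposition 2 of Trippa et al. (2011), with any finite parameter $G$. If $G$ charges every pair $(i,k)$, the posterior is thus $L^1$ consistent at every density, whatever the tail of $G$. Condition (7) also holds when the total mass of all the urns is finite, and it survives any change of finitely many positive weights.

## 5 Comparison with the Bernstein–Dirichlet prior

Under the Bernstein–Dirichlet prior, a degree $K$ is drawn first. Given $K=k$, the weights of the kernels $\beta(\cdot,i,k-i+1)$, $1\le i\le k$, are Dirichlet with parameters $(M/k,\ldots,M/k)$, where $M>0$. The spikes observed by Trippa et al. (2011) in a sample of size 30 can persist, and eventually carry all the mass.

**Proposition 3** *Suppose that $\Pr(K=k)\ge ck^{-\gamma}$ for all $k$, with $c,\gamma>0$. Let $p_0$ be a density such that $P_0([0,t])\ge c'(\log(1/t))^{-1/2}$ for some $c'>0$ and all small $t$. Then the Bernstein–Dirichlet predictive density satisfies $\|\hat f_n-p_0\|_1\to2$ in probability.*

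For an example, take standard Cauchy data and a standard normal initial guess. After the transformation,
$$P_0([0,t])\sim\pi^{-1}(2\log(1/t))^{-1/2}\qquad (t\to0),$$
so Proposition 3 applies. On the other hand, $p_0$ is positive. By Theorem 4, every regular extended Bernstein prior has a consistent predictive density, however heavy the tail of its degree.

Schwartz's theorem does not give this conclusion. Suppose that the degree has finite prior mean, as it does in both examples of Trippa et al. (2011). Then $f_W\le\sum kW_{i,k}<\infty$ almost surely, whereas $\int p_0\log p_0=\infty$. The Kullback–Leibler divergence from $p_0$ to $f_W$ is therefore almost surely infinite.

## 6 Final remarks

Our results impose no smoothness on $p_0$, and they give no rate for the $L^1$ error. They do not settle the question about rates raised by Trippa et al. (2011). Proposition 3 concerns polynomial tails on the degree, and makes no claim about the geometric tail in their numerical example.

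The urns constructed for Theorem 4 omit some colors and do not satisfy the centering condition (8) of that paper. We do not know whether every regular composition that satisfies it has a consistent predictive density at densities with zeros. Nor have we treated true distributions with a singular part.

## Appendix

*Proof (Theorem 1)* Call $\omega$ *proper* if all $\omega_e$ are positive and the chain is recurrent. Almost every $\omega$ is proper, and a proper chain is irreducible.

Properness is preserved when finitely many rows are replaced by positive rows. Indeed, from any state the new chain almost surely reaches the finite set formed by these states and $x_0$. An irreducible chain that visits a finite set infinitely often is recurrent.

Write $g=f_w$. For each $s$ with $w_s>0$, fix a path from $x_0$ to $s$ without repeated states. Let $V$ be the set of states on these paths, and put $r=|V|$. For $v\in V$, let $\gamma_v$ be an initial segment, ending at $v$, of one of the paths.

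*Step 1.* Given a proper $\omega$, generate one block by the following rule.

- With probability $(1-1/n)(1-\eta)$, run the $\omega$-chain from $x_0$.
- With probability $(1-1/n)\eta w_s$, follow $\gamma_s$ and then the edge $(s,x_0)$.
- For each $v\in V$, with probability $1/(nr)$, follow $\gamma_v$ and then run the $\omega$-chain from $v$.

We replace this rule by a Markov chain with the same occupation measure, a standard device in Markov decision theory (Derman and Strauch 1966; Altman 1999). Let $N_e$ be the expected number of crossings of $e$, including the final return to $x_0$. Let $N_v$ be the sum of $N_e$ over the edges leaving $v$. These numbers are positive and finite, because the $\omega$-chain is irreducible and recurrent. For $e$ leaving $v$, define $\omega^*_e=N_e/N_v$.

We have $N_e=u_v\omega_e+d_e$, where $u_v$ is the expected number of steps from $v$ made according to $\omega$, and $d_e$ is the expected number of forced crossings of $e$. If $v\notin V$, then $d_e=0$ and $\omega_e^*=\omega_e$. If $v\in V$, then $u_v\ge1/(nr)$, and the $d_e$ for the edges leaving $v$ sum to at most one. Hence

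$$\omega^*_e\ge\frac{u_v}{u_v+1}\,\omega_e\ge\frac{\omega_e}{2nr}. \tag{8}$$

In particular, $\omega^*$ is proper.

Counting arrivals and departures gives $N_{x_0}=1$ and $N_v=\sum_{v'}N_{v'}\omega^*_{(v',v)}$ for $v\ne x_0$. The expected numbers of visits during a block of the $\omega^*$-chain form the minimal nonnegative solution of these equations. Therefore $W_s(\omega^*)\le N_{(s,x_0)}$. Both sides sum to one over $s$, so they are equal. It follows that
$$W(\omega^*)\ge(1-1/n)\{(1-\eta)W(\omega)+\eta w\}.$$

*Step 2.* Let $O(\omega^*)$ be the set of transition matrices $\omega'$ that agree with $\omega^*$ outside $V$ and satisfy $|\log(\omega'_e/\omega^*_e)|\le1/n$ for all $e$. We use an entrywise perturbation bound of the kind in O'Cinneide (1993). As a function of the row at a single state $v$,
$$W_s=A_s+B\,\frac{\sum_e\omega_eh_e(s)}{\sum_e\omega_e\sum_{s'}h_e(s')},$$
where $e$ runs over the edges leaving $v$. Here $A_s$ is the probability that the block avoids $v$ and ends at $s$, and $B$ is the probability that it visits $v$. The number $h_e(s)$ is the probability that, after crossing $e$, the block has last state $s$ and contains no further visit to $v$. None of these depends on the row at $v$.

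Changing the $r$ rows one at a time, we obtain $W(\omega')\ge e^{-2r/n}W(\omega^*)$ for $\omega'\in O(\omega^*)$. Let $L(\omega)=\prod_l f_{W(\omega)}(z_l)$, and let $\tilde L(\omega)$ be the integrand in (3). Since $(1-1/n)^n\ge1/4$,

$$\tilde L(\omega)\le4e^{2r}L(\omega')\qquad\text{for all }\omega'\in O(\omega^*). \tag{9}$$

*Step 3.* Fix the rows outside $V$, and let $\mu$ be the joint law of the rows in $V$. In this step $e$ runs over the edges leaving $V$. Let $E$ be their number, and put $D(\omega)=\prod_e\omega_e^{a_e}$. With constants that depend only on these $a_e$,

$$\mu\{\omega:\omega_e\le t_e\text{ for all }e\}\le C_1\prod_et_e^{a_e},\qquad \mu(O(\omega^*))\ge C_2^{-1}n^{-E}D(\omega^*). \tag{10}$$

It suffices to check these bounds for one row with $d\ge2$ entries. For the first, split the simplex according to the largest coordinate, which is at least $1/d$, and integrate the Dirichlet density over the other coordinates. For the second, let each coordinate other than the largest one of $\omega^*$ range over $[(1-1/(2dn))\omega^*_e,\ \omega^*_e]$. The largest then increases by a factor of at most $1+1/(2n)$, and integration over this box gives the bound.

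If $\omega'\in O(\omega^*)$, then $D(\omega')\le C_3D(\omega^*)$, and (8) gives $\omega_e\le4nr\omega'_e$. Averaging (9) over $O(\omega^*)$ therefore yields
$$\tilde L(\omega)\le C_4n^E\int1\{\omega_e\le4nr\omega'_e\text{ for all }e\}\,\frac{L(\omega')}{D(\omega')}\,d\mu(\omega').$$
Integrate over $\omega$ and use the first bound in (10). The factor $D(\omega')$ cancels, and
$$\int\tilde L\,d\mu\le C_5\,n^{E+\sum_e a_e}\int L\,d\mu.$$
Integration over the remaining rows proves (3).

With $\eta=1$, the same steps show that $W\ge e^{-2r/n}(1-1/n)w$ with positive probability, for every $n\ge 2$. So every finite mixture is in the $L^1$ support of the prior. Since $f_W\in\mathcal M$ almost surely, that support is $\mathcal M$. □

*Proof (Proposition 1)* Write $p_0=h+d$, where $h=\min(p_0,g)$ and $\int d\,d\lambda\le\delta$. Then
$$\prod_lp_0(z_l)=\sum_Jh(z_J)\,d(z_{J^c}).$$
By Hoeffding's inequality, the terms with $|J^c|>2\delta n$ have total integral at most $e^{-2n\delta^2}$.

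For any other $J$, keep only the corresponding term in (4) and use $h\le g$. This gives
$$h(z_J)\,\Pi(A\mid z_1,\ldots,z_n)\le\frac{n^C}{\eta^{|J|}(1-\eta)^{|J^c|}}\int1_A\,f_W(z_J)\,d\Pi(\omega\mid z_{J^c}).$$
Integrate over $z_J$, then over $z_{J^c}$ against $d(z_{J^c})$, and sum over $J$. The result is at most
$$n^Cb\,\Big(\frac1\eta+\frac{\delta}{1-\eta}\Big)^n.$$
For $\eta=1/(1+\sqrt\delta)$, the expression in parentheses equals $(1+\sqrt\delta)^2\le e^{2\sqrt\delta}$. □

*Proof (Theorem 2)* We may assume $\varepsilon<1$. Apply Proposition 1 with $2\sqrt\delta=\varepsilon^2/16$ and
$$A=\Big\{\Big|P_n\psi-\int\psi f_W\,d\lambda\Big|>\varepsilon/2\Big\}.$$
If $|J^c|\le2\delta n\le\varepsilon n/4$, then $A$ implies
$$\Big|\sum_{l\in J}\Big(\psi(z_l)-\int\psi f_W\,d\lambda\Big)\Big|>\varepsilon n/4.$$
By Hoeffding's inequality we can take $b=2e^{-n\varepsilon^2/8}$, so the right side of (5) is exponentially small. Also, $|P_n\psi-P_0\psi|>\varepsilon/2$ has probability at most $2e^{-n\varepsilon^2/2}$. This proves (6), and almost sure convergence follows by summability.

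If $p_0\notin\mathcal M$, the Hahn–Banach theorem gives a bounded measurable function that strictly separates $p_0$ from the closed convex set $\mathcal M$. An affine change makes it take values in $[0,1]$. □

*Proof (Proposition 2)* Fix $\tau\in(0,1)$, and repeat Step 1 of the proof of Theorem 1 with $\tau$ in place of $1/n$. In the third option of the rule, cross a uniformly chosen edge out of $v$ before continuing with the $\omega$-chain.

A block visits each state at most once, so $N_v\le1$. Hence the entries of $\omega^*$ in the rows of $V$ are bounded below by a positive constant that does not depend on $\omega$ or $\eta$. By compactness and full support, the set of rows in $V$ satisfying $\omega'_e\ge(1-\tau)\omega^*_e$ has probability at least some $c_\tau>0$.

On this set, each path has at least $(1-\tau)^r$ times its probability under $\omega^*$. So (3) holds with $c_\tau^{-1}(1-\tau)^{-(r+1)n}$ in place of $n^C$. Since $\tau$ can be chosen after $g$ and as small as we wish, the preceding two proofs apply. □

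*Proof (Theorem 3)* Put $R(z_1,\ldots,z_n)=Q(z_1,\ldots,z_n)/\prod_l p_0(z_l)$ and $r_n=\hat f_n/p_0$, so that $\int r_n\,dP_0\le1$. Write $P_g$ for the law with density $g$, and $\mathrm{KL}$ for Kullback–Leibler divergence. For a finite mixture $g$ and $1\le j\le N$, define
$$T_{N,j}(g)=\binom Nj^{-1}\sum_{|J|=j}\frac{g(Z_J)\,Q(Z_{J^c})}{Q(Z_1,\ldots,Z_N)}.$$
The binomial law with parameters $N$ and $j/N$ gives mass at least $1/(N+1)$ to its mode $j$. So (4), with $\eta=j/N$, gives

$$T_{N,j}(g)\le N^{C+2},\qquad N\ge2. \tag{11}$$

Call a probability measure $\nu$ *tame* if $\nu\le HP_0$ and $\nu\le HP_g$ for some constant $H$ and some finite mixture $g$. Tame measures form a convex set. For such a measure,
$$E_0\int r_n\,d\nu\le H,\qquad E_0\int r_n^{-1}\,d\nu\le H\,E_0T_{n+1,1}(g).$$
By (11), it follows that $E_0\int\log^2r_n\,d\nu=O(\log^2n)$. Define
$$\ell_n(\nu)=E_0\int\log r_n\,d\nu.$$
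This is affine in $\nu$, and $\ell_n(\nu)\le\mathrm{KL}(\nu,P_0)$ by Jensen's inequality.

Choose finite mixtures $g_m\to p_0$ in $L^1$ and almost everywhere. Put $\pi_m=P_0(g_m\ge p_0/2)$, and let $\nu_m$ be $P_0$ conditioned on this set. Then $\pi_m\to1$, the measures $\nu_m$ are tame, and $\mathrm{KL}(\nu_m,P_0)\to0$. Since $(1-r)_+^2\le2(r-1-\log r)$ and $\|\hat f_n-p_0\|_1=2\int(1-r_n)_+\,dP_0$,

$$E_0\|\hat f_n-p_0\|_1\le2(1-\pi_m)+\big\{8\big(\pi_m^{-1}-1-\ell_n(\nu_m)\big)\big\}^{1/2}. \tag{12}$$

*Step 1: adding a few tame observations.* Let $\rho_1,\ldots,\rho_j$ belong to a fixed finite set of tame measures. Let $\xi_i\sim\rho_i$ be independent of each other and of the data, and put
$$D_n(\rho_1,\ldots,\rho_j)=E\log\frac{R(Z_1,\ldots,Z_n,\xi_1,\ldots,\xi_j)}{R(Z_1,\ldots,Z_n)}.$$
We claim that, for $j\le\sqrt n$,

$$D_n(\rho_1,\ldots,\rho_j)=\sum_{i=1}^j\ell_{n+i-1}(\rho_i)+O(j^2n^{-1/2}\log n). \tag{13}$$

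Telescope the logarithm. The $i$th term has expectation $E\Psi(Z_1,\ldots,Z_n,\xi_1,\ldots,\xi_{i-1})$, where
$$\Psi(y)=\int\log\frac{R(y,z)}{R(y)}\,d\rho_i(z).$$
The function $\Psi$ is symmetric. Under $P_0^{n+i-1}$ it has mean $\ell_{n+i-1}(\rho_i)$ and second moment $O(\log^2n)$.

After a uniform random permutation, the vector $(Z_1,\ldots,Z_n,\xi_1,\ldots,\xi_{i-1})$ has a density $U$ with respect to $P_0^{n+i-1}$. Let $I,I'$ be independent uniform subsets of $\{1,\ldots,n+i-1\}$ of size $i-1$. Expanding the square gives
$$E_0U^2\le EH^{|I\cap I'|}\le(1+Hj/n)^j,$$
because a given set of $t$ indices lies in $I'$ with probability at most $(j/n)^t$. Thus $E_0(U-1)^2=O(j^2/n)$, and the Cauchy–Schwarz inequality proves (13).

Jensen's inequality also gives, for tame $\nu$ with $\mathrm{KL}(\nu,P_g)<\infty$,

$$-D_n(\underbrace{\nu,\ldots,\nu}_{j})-j\,\mathrm{KL}(\nu,P_g)\le\log E_0T_{n+j,j}(g). \tag{14}$$

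Indeed, with $h=d\nu/dP_0$, the left side is the expected logarithm of
$$\frac{R(Z_1,\ldots,Z_n)}{R(Z_1,\ldots,Z_n,\xi_1,\ldots,\xi_j)}\prod_{i=1}^j\frac{g(\xi_i)}{h(\xi_i)p_0(\xi_i)},$$
and this variable has mean at most $E_0T_{n+j,j}(g)$.

*Step 2: averages over short windows.* Let $L=\lceil\log^2n\rceil$ and $\bar\ell_n=L^{-1}\sum_{i=0}^{L-1}\ell_{n+i}$. By (11), (13) and (14),
$$\liminf_n\bar\ell_n(\nu)\ge-\mathrm{KL}(\nu,P_g).$$
Take $g=(1-t)g_m+tg'$, where $g'$ is a finite mixture with $\nu\le HP_{g'}$. Then $\log(d\nu/dP_g)\le\log(H/t)$, so Fatou's lemma gives
$$\limsup_m\mathrm{KL}(\nu,P_g)\le\mathrm{KL}(\nu,P_0)-\log(1-t).$$
Letting $t\to0$, and recalling the upper bound on $\ell_n$, we obtain $\limsup_n|\bar\ell_n(\nu)|\le\mathrm{KL}(\nu,P_0)$ for every tame $\nu$.

Since $\bar\ell_n$ is affine, for $0<t<1$ this implies
$$t\limsup_n|\bar\ell_n(\nu)|\le\mathrm{KL}(t\nu+(1-t)\nu_m,P_0)+\mathrm{KL}(\nu_m,P_0).$$
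As $m\to\infty$, bounded convergence shows that the right side tends to
$$\mathrm{KL}(t\nu+(1-t)P_0,P_0)\le t^2\int(h-1)^2\,dP_0\le t^2H.$$
Divide by $t$ and let $t\to0$. Then $\bar\ell_n(\nu)\to0$ for every tame $\nu$.

By (12) and concavity of the square root, the average of $E_0\|\hat f_t-p_0\|_1$ over $n\le t<n+L$ tends to zero. Dividing the integers into consecutive windows of this form proves (a).

*Step 3: reduction to one sequence.* By symmetry of $R$, we have $D_n(\nu,\nu')=D_n(\nu',\nu)$. So (13) shows that $d_n=\ell_n(\nu)-\ell_n(\nu')$ satisfies
$$d_{n+1}-d_n=O(n^{-1/2}\log n).$$
Its window averages tend to zero, and therefore $d_n\to0$. There is thus a sequence $c_n$ such that $\ell_n(\nu)=-c_n+o(1)$ for every tame $\nu$. Since $\ell_n(\nu_m)\le\mathrm{KL}(\nu_m,P_0)$ for all $m$, we have $\liminf c_n\ge0$. By (12), part (b) will follow from $\limsup c_n\le0$.

*Step 4: the first urn.* Put $\kappa=\kappa_{x_0}$. If the loop is the only edge out of $x_0$, then $f_W=\kappa=p_0$ and there is nothing to prove. Otherwise
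$$f_W=\sigma\kappa+(1-\sigma)f',$$
where $\sigma=\omega_{(x_0,x_0)}$ has a beta law with positive parameters $(a,b)$ and is independent of the random density $f'$. Let $Q'$ be the marginal likelihood of $f'$. With rising factorials,
$$Q(z_1,\ldots,z_N)=\sum_I\frac{(a)_{|I|}(b)_{N-|I|}}{(a+b)_N}\,\kappa(z_I)\,Q'(z_{I^c}).$$
Let $q_N(t)$ be the proportion of this sum, evaluated at the data, that comes from $|I|=t$. Set $u_t=(a)_t/t!$ for $t\ge0$ and $u_t=0$ for $t<0$. Inserting the same expansion in the numerator of $T_{N,j}(\kappa)$ gives

$$T_{N,j}(\kappa)=\prod_{i=0}^{j-1}\frac{N+a+b-1-i}{N-i}\ \sum_tq_N(t)\,\frac{u_{t-j}}{u_t}. \tag{15}$$

Write $s_d=\sum_{j=1}^d1/j$. We claim that, for all $t\ge 0$ and $d\ge1$,

$$\sum_{j=1}^d\frac{u_{t-j}}{j\,u_t}\le s_d+\frac1a. \tag{16}$$

If $a\ge1$, this holds because $u_t$ is nondecreasing. Let $a<1$. Differentiating $(1-x)^{-a}=\sum_t u_tx^t$ with respect to $a$ gives
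$$\sum_{j=1}^t\frac{u_{t-j}}{j\,u_t}=\sum_{i=0}^{t-1}\frac1{a+i}\le s_t+\frac1a.$$
This proves (16) for $t\le d$. For $t>d$, subtract the terms with $d<j\le t$, each of which is at least $1/j$.

Let $\nu$ be $P_\kappa$ conditioned on $\{\kappa\le Hp_0\}$. It is tame for large $H$. By the hypothesis of (b), $\epsilon_H=\mathrm{KL}(\nu,P_\kappa)\to0$ as $H\to\infty$. For fixed $j$, relations (13) and (14) and Step 3 give
$$\log E_0T_{N,j}(\kappa)\ge\sum_{i=1}^jc_{N-i}-j\epsilon_H-o(1)\ge c_{N-1}-j\epsilon_H-o(1).$$
Exponentiate, divide by $j$ and sum over $j\le d$. By (15) and (16),
$$e^{-d\epsilon_H}\,s_d\,\limsup_Ne^{c_{N-1}}\le s_d+1/a.$$
Let $H\to\infty$ and then $d\to\infty$. This gives $\limsup c_n\le0$. □

*Proof (Theorem 4)* The kernel at $x_0$ is uniform, so (a) implies (b) by Theorem 3.

Suppose that $\mathcal N=\{p_0=0\}$ has positive Lebesgue measure. We construct a regular composition for which (b) fails. As in Barron et al. (1999), the prior will charge densities that are about twice the true one on sets of probability one half. Here these sets are defined by linear equations modulo 2.

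*Step 1: the urns.* Take levels $1=K_0<K_1<\cdots$ and weights $\alpha_r>0$ with finite sum $M$. At $(1,k)$, put an amount $\sum_{r:K_r>k}\alpha_r$ of color $c_1$. Add $\alpha_0$ of color $c_3$ at $(1,1)$, and $\alpha_r$ of color $c_2$ at $(1,K_r)$ for $r\ge1$. Call these added edges the *exits*. By stick-breaking, the probabilities of the exits given $\omega$ form a Dirichlet process with parameter $(\alpha_r)$.

After exit $r\ge1$, the walker is in the region
$$K_r<k\le K_{r+1},\qquad 2\le i\le k-K_r+1.$$
Use only the stopping color on the last level of this region, and only the other two colors on its earlier levels. The regions are disjoint and the RUP is recurrent. Let $g_r$ be the density of an observation given $\omega$ and exit $r$, so that $g_0=1$. The $g_r$ are independent of each other and of the exit probabilities.

The Bernstein densities with weights $\int_{(i-1)/K}^{i/K}p$ converge in $L^1$ to any given density $p$ as $K\to\infty$ (Lorentz 1953). The total weight of any $o(K)$ indices tends to zero. So, when $K_{r+1}/K_r$ is large, $p$ is close to a mixture with positive weights of the kernels on the last level of region $r$. We require $K_{r+1}/K_r\to\infty$, which makes the composition regular.

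Any positive weights on that level are produced by some transition probabilities: choose the endpoint with these weights, and then a uniform path to it. Fill the urns of the region with a large multiple of these transition probabilities. Then $g_r$ is as close to the chosen mixture as we wish, with probability as close to one as we wish.

*Step 2: the targets.* Divide the exits $r\ge1$ into consecutive groups, constructed one after another. For group $j$, choose a large integer $n=n_j$. Cut $[0,1]$ into $2^{n+1}$ intervals of equal $P_0$-probability, and label them by the elements of $\mathbb F_2^n\times\mathbb F_2$. Let $(v(z),b(z))$ be the label of the interval containing $z$. For $\theta\in\mathbb F_2^n$, put
$$A_\theta=\{z:b(z)=\langle\theta,v(z)\rangle\},\qquad p_\theta=2p_01_{A_\theta}.$$
Then $P_0(A_\theta)=1/2$.

The group has one exit for each $\theta$, with weight $2^{-n}/n$. Its target is $(1-n^{-2})p_\theta+n^{-2}u$, where $u$ is the uniform density on $\mathcal N$. Let $G_j$ be the event that each $g_r$ in the group is within $n^{-2}/2$ of its target in $L^1$. Once sufficiently large levels are fixed, $\Pi(G_j^c)$ can be made arbitrarily small. We require that it tend to zero.

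Put $\zeta_r=\int_{\mathcal N}g_r$. On $G_j$, the exits in group $j$ satisfy $\zeta_r\ge n^{-2}/2$ and $\|g_r-p_\theta\|_1\le3n^{-2}$. Exit $0$ and the first $j$ groups involve finitely many beta kernels. Hence, for all these exits, $\zeta_r\ge\delta_j$, where $\delta_j>0$ is a constant fixed by the levels.

Define $\Sigma=\sum_r\alpha_r\log(1/\zeta_r)$. By independence,
$$Ee^{4\Sigma}\le\zeta_0^{-4\alpha_0}\prod_j\Big\{(2n_j^2)^{4/n_j}+\Pi(G_j^c)\,\delta_j^{-4/n_j}\Big\}.$$
Take $\alpha_0$ small, the $n_j$ rapidly increasing, and the $\Pi(G_j^c)$ small. Since $\delta_{j-1}$ is known before $n_j$ is chosen, we can arrange that

$$Ee^{4\Sigma}\le1.005,\qquad n_j(1-\delta_{j-1})^{\sqrt{n_j}}\to0,\qquad n_j\sum_{i>j}n_i^{-1}\to0. \tag{17}$$

*Step 3: the posterior at $n=n_j$.* The Pólya urn representation of the Dirichlet process gives

$$\frac{n\,(M)_n}{(n-1)!}\,\frac{Q(Z_1,\ldots,Z_n)}{\prod_lp_0(Z_l)}=\frac n{(n-1)!}\int\sum_{\mathcal P}\prod_{I\in\mathcal P}\Big\{(|I|-1)!\sum_r\alpha_r\frac{g_r(Z_I)}{p_0(Z_I)}\Big\}\,d\Pi, \tag{18}$$

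where $\mathcal P$ runs over the partitions of $\{1,\ldots,n\}$.

Put $y_t=\sum_r\alpha_r(1-\zeta_r)^t$. This sequence is nonincreasing and $\sum_ty_t/t=\Sigma$. For large $j$, we also have $y_t\le M(1-\delta_{j-1})^t+2/n$. Given the $g_r$, the contribution to (18) of the partitions with $d\ge2$ classes has $P_0^n$-expectation
$$\frac{n^2}{d!}\sum_{t_1+\cdots+t_d=n}\prod_{i=1}^d\frac{y_{t_i}}{t_i}\ \le\ n\,\frac{d^2}{d!}\,y_{\lceil n/d\rceil}\,\Sigma^{d-1}\ \le\ n\,y_{\lceil n/d\rceil}\,\frac{(2\Sigma)^{d-1}}{(d-1)!},$$
since some $t_i$ is at least $n/d$. Summing separately over $d\le\sqrt n$ and $d>\sqrt n$ gives the bound
$$2(e^{2\Sigma}-1)+nM\big\{(1-\delta_{j-1})^{\sqrt n}+2^{1-\sqrt n}\big\}e^{4\Sigma}.$$
By (17), its prior mean is at most $0.01+o(1)$. Also by (17), the terms with one class and an exit outside group $j$ have total expectation $o(1)$. The terms with one class and an exit in group $j$, integrated over $G_j^c$, have total expectation at most $\Pi(G_j^c)$.

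The remaining terms, with the exits of group $j$ indexed by $\theta$, are
$$\Lambda_\theta=2^{-n}\int_{G_j}\prod_l\frac{g_\theta(Z_l)}{p_0(Z_l)}\,d\Pi.$$
Comparing $g_\theta$ with $p_\theta$ gives
$$\sum_\theta E_0\big|\Lambda_\theta-1\{Z_1,\ldots,Z_n\in A_\theta\}\big|\le3/n+\Pi(G_j^c)\to0.$$

The vectors $v(Z_1),\ldots,v(Z_n)$ form a basis of $\mathbb F_2^n$ with probability $\prod_{i=1}^n(1-2^{-i})>1/4$. In that case exactly one $\theta$, say $\theta^*$, has all the observations in $A_{\theta^*}$. By Markov's inequality, for large $j$ the following event has probability at least $1/8$: the vectors form a basis, $\Lambda_{\theta^*}\ge0.9$, and all the other terms of (18) sum to at most $0.1$.

On this event, the term $\Lambda_{\theta^*}$ has posterior weight at least $0.9$. Conditionally on that term, the next observation falls in $A_{\theta^*}$ with probability at least $(1-3n^{-2})\,n/(n+M)$. Hence $\int_{A_{\theta^*}}\hat f_n\ge7/8$ for large $j$, whereas $P_0(A_{\theta^*})=1/2$. It follows that $E_0\|\hat f_{n_j}-p_0\|_1\ge3/32$ for large $j$. □

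*Proof (Theorem 5)* *Step 1: new last states are rare.* We first show that, for $t\ge1$,

$$\Pr(Y_{t+1}\notin\{Y_1,\ldots,Y_t\}\mid B_1,\ldots,B_t)\le\Delta/t. \tag{19}$$

Let $n_e$ count the crossings of $e$ in the first $t$ blocks. The next block visits each urn at most once, so it is a Markov chain with transition weights $a_e+n_e$.

At each $v\ne x_0$, add an edge of weight $(a^{\rm in}(v)-a^{\rm out}(v))_+$ to a cemetery state. The total weight leaving $v$ is now at least the total weight entering it, and the total weight leaving $x_0$ is at least $t$. By induction on the level, the modified chain crosses each edge with probability at most its weight divided by $t$. So it uses a cemetery edge or a previously unused stopping edge with probability at most $\Delta/t$. The two chains can be coupled until a cemetery edge is used, which proves (19).

*Step 2: the weights are sparse.* Fix $0<\tau\le\varepsilon<1$. Call $W$ *sparse* if some set of at most $\tau n$ states has $W$-mass at least $1-\varepsilon$.

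Condition on $t\le\tau n/2$ blocks, and let $N$ be the number of new last states among the next $n$ blocks. By (19), the conditional mean of $(\sqrt n)^N$ is at most $\exp\{\sqrt n\,(1+\Delta+\Delta\log n)\}$.

If $W$ is not sparse, then each further block has a new last state with probability at least $\varepsilon$, until $\tau n/2$ new states have appeared. So, for large $n$, the probability of $N\ge\tau n/2$ given such an $\omega$ is at least $1/2$. Markov's inequality now gives

$$\Pi(W\text{ is not sparse}\mid B_1,\ldots,B_t)\le2n^{-\tau n/4}\exp\{\sqrt n\,(1+\Delta+\Delta\log n)\}\le e^{-n} \tag{20}$$

for large $n$. The posterior given $t$ observations is a mixture of posteriors given $t$ blocks, so it satisfies the same bound.

*Step 3: approximation by step functions.* Each beta kernel is log-concave. If its maximum is $h$, then its value at distance $e/h$ from the mode is at most $h/e$. By log-concavity, its value at distance $xe/h$ is at most $he^{-x}$ for $x\ge1$. Its total variation on the line is $2h$.

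Divide the interval of radius $xe/h$ around the mode into $m-1$ equal parts, average the kernel over each part, and set it to zero elsewhere. The $L^1$ error is at most $2e^{1-x}+4xe/(m-1)$. Thus there is $m=m(\varepsilon)$ such that every kernel is within $\varepsilon$ of a step function with at most $m$ jumps.

If $W$ is sparse, then $f_W$ is within $2\varepsilon$ of a step function $h_1$ with at most $m\tau n$ jumps. Fix a step function $h_0$ within $\varepsilon$ of $p_0$. For large $n$, the set $\{h_1>h_0\}$ belongs to the class $\mathcal C_n$ of unions of at most $2m\tau n$ intervals. Hence, for sparse $W$,

$$\tfrac12\|f_W-p_0\|_1\le\sup_{B\in\mathcal C_n}\int_B(f_W-p_0)+6\varepsilon. \tag{21}$$

*Step 4: conclusion.* The class $\mathcal C_n$ picks out at most $\sum_{i\le4m\tau n}\binom{n+1}i$ subsets from $n$ points. Choose $\tau$ so small that this number is at most $e^{n\varepsilon^2/128}$ for large $n$.

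We use the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5). If a class picks out at most $s$ subsets from any $n'$ points, then the empirical measure of $n'$ independent observations from any law deviates from that law by more than $\varepsilon$ on some set of the class with probability at most $8se^{-n'\varepsilon^2/32}$. For $\mathcal C_n$ and $n/2\le n'\le n$, this bound is at most $8e^{-n\varepsilon^2/128}$.

Apply Proposition 1 with $4\delta\le\tau$, $2\sqrt\delta\le\varepsilon^2/256$ and
$$A=\{W\text{ is not sparse}\}\cup\Big\{\sup_{B\in\mathcal C_n}\Big|P_n(B)-\int_Bf_W\Big|>2\varepsilon\Big\}.$$
Deleting at most $2\delta n$ observations changes empirical probabilities by at most $\varepsilon$. By (20) and the preceding bound, we can take $b=9e^{-n\varepsilon^2/128}$. So the posterior probability of $A$ tends to zero almost surely.

By the same bound, almost surely $\sup_{B\in\mathcal C_n}|P_n(B)-P_0(B)|\le\varepsilon$ for all large $n$. Outside $A$, inequality (21) then gives $\|f_W-p_0\|_1\le18\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. □

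*Proof (Proposition 3)* Let $Q_k$ be the marginal likelihood given $K=k$. Put $k^*=\lceil\exp(n^{3/2})\rceil$, and let $t$ be the number of observations in $[0,1/k^*]$. Its mean is at least a constant times $n^{1/4}$, so $t\ge n^{1/5}$ with probability tending to one.

Put these observations first. Assigning all of them to the kernel $\beta(\cdot,1,k^*)$ shows that their marginal density, given $K=k^*$, is at least
$$(M/k^*)\,(M+n)^{-t}\,(k^*/e)^t.$$
The kernels of a given degree average to one, so each later predictive density is at least $M/(M+n)$. Therefore
$$\log\{\Pr(K=k^*)\,Q_{k^*}\}\ge(t-1-\gamma)\log k^*-O(n\log n).$$
On the other hand, $Q_k\le k^n$ for every $k$. Hence the posterior probability of $K\le n^8$ tends to zero in probability.

Let $k>n^8$. By Hoeffding's inequality for the binomial law,
$$\beta(z,i,k-i+1)\le ke^{-\sqrt k}\qquad\text{if }\Big|z-\frac{i-1}{k-1}\Big|\ge k^{-1/4}.$$
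Let $i_l$ be the label of the kernel that generated $Z_l$. Given $K=k$, the data and the other labels, the probability that $|Z_l-(i_l-1)/(k-1)|\ge k^{-1/4}$ is thus at most $(M+n)ke^{-\sqrt k}/M$. Given all the labels, the predictive density is
$$\frac{M+\sum_l\beta(\cdot,i_l,k-i_l+1)}{M+n}.$$
Consequently, the mass that $\hat f_n$ gives to $\bigcup_l[Z_l-2n^{-2},Z_l+2n^{-2}]$ tends to one in probability. This set has Lebesgue measure at most $4/n$, so its $P_0$-measure tends to zero. □
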